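# ON THE MATRIX-VECTOR COMPLEXITY OF BEST APPROXIMATIONS OF POLYNOMIALS IN MATRICES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $b$ be a polynomial of degree $d>m$, and let $A\in\mathbb C^{n\times n}$ be accessible only through exact products of $A$ and $A^*$ with vectors. We ask how many products are needed to find a polynomial $p$ of degree at most $m$ that nearly minimizes $\|b(A)-p(A)\|$ in the matrix 2-norm. For every fixed $\gamma>0$ we give a randomized algorithm that comes within a factor $1+\epsilon$ of the minimum with $O(d\,m^{1/2+\gamma})$ products, times a fixed power of $\epsilon^{-1}\log 2n$. No assumption on $A$ is made. Conversely, for $m\ge2$, every $b$ and every approximation factor, $d\sqrt m/10$ products are necessary in the worst case over matrices of order $O(d\sqrt m)$. For ideal Arnoldi and ideal GMRES polynomials the sharp exponent of $m$ is $3/2$. The upper bound follows from a general result on best approximation from a subspace of matrices that is itself known only through products.

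**Key words.** matrix approximation problems, polynomials in matrices, matrix 2-norm, matrix-vector complexity, GMRES, Arnoldi's method

**AMS subject classifications.** 41A50, 15A60, 65F35, 65Y20

## 1. Introduction

A best polynomial approximation of degree $m$ on a compact set $\Omega\subset\mathbb C$ depends on very little of $\Omega$. It is already the best approximation on a subset of at most $2m+3$ points, and algorithms of Remez type search for such a subset. We study a corresponding question for the *matrix* approximation problem

$$\min_{p\in\mathcal P_m}\|b(A)-p(A)\|. \tag{1.1}$$

Here $A\in\mathbb C^{n\times n}$, $\|\cdot\|$ is the matrix 2-norm, $\mathcal P_m$ is the space of polynomials of degree at most $m$, and $b$ is a given polynomial of degree $d>m$. For $b=z^{m+1}$ this is the *ideal Arnoldi* problem, which defines the Chebyshev polynomials of $A$. Greenbaum and Trefethen [9] introduced it together with the *ideal GMRES* problem

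$$\min_{p\in\mathcal P_m}\|I-Ap(A)\|, \tag{1.2}$$

whose solution is an optimal polynomial preconditioner. Liesen and Tichý [15] proved that (1.1) has exactly one solution if its value is positive, and that the same holds for a class of problems containing (1.2) if $A$ is nonsingular.

Thus the matrix singles out a polynomial. In the applications behind (1.1) and (1.2), however, $A$ is large and is available only through its action on vectors. *How many matrix-vector products does it take to find this polynomial, or one that is nearly as good?*

We use the standard model. An algorithm may be randomized and works in exact arithmetic. It chooses vectors $x$ adaptively and receives $Ax$ or $A^*x$, and only these products are counted. We call it *one-sided* if it never uses $A^*$. Recent results for other problems in these models can be found in [6, 10].

Earlier work leaves the question open. Toh and Trefethen [21] and Faber, Liesen and Tichý [7] compute best approximations by semidefinite programming, which uses all entries of $A$. The iteration bound of the gradient method of Nesterov and Rodomanov [20] grows with the order of the matrix. The usual bounds for cutting plane methods involve at least $m$ subgradients, and hence at least $dm$ products. In practice, polynomial preconditioners are taken from about $m$ steps of GMRES [17], with no guarantee relative to (1.2).

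The closest result is due to Amsel et al. [1]. They approximate an unknown matrix from a *known* subspace of dimension $\ell$ with about $\sqrt\ell$ products, in the *Frobenius* norm, up to a factor $3+\epsilon$ and a small additive term. In (1.1) the norm is the 2-norm, and the subspace is as unknown as the target. We are not aware of a published upper bound for the ideal Arnoldi or ideal GMRES problem that is subquadratic in $m$ and polylogarithmic in $n$, nor of a superlinear lower bound.

In this paper we show that the worst-case cost of (1.1) is $d\sqrt m$, up to an arbitrarily small power of $m$ and a fixed power of $\epsilon^{-1}\log 2n$, where $1+\epsilon$ is the approximation factor. Section 2 contains the lower bounds. For the ideal Arnoldi and ideal GMRES problems we construct highly nonnormal random matrices of order $(1+o(1))m^{3/2}$ on which $(1-o(1))m^{3/2}$ products are needed to reach any prescribed approximation factor. One-sided algorithms need $(m-1)^2$ products in the worst case, whereas $O(m\epsilon^{-1}\log 2n)$ suffice for normal matrices. Sections 3 and 4 contain the matching upper bound, which holds for all matrices. We prove it for approximation from an arbitrary subspace (Theorem 4.5).

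We write $|\cdot|$ for the Euclidean norm of a vector or of the coefficients of a polynomial, $\|\cdot\|_F$ for the Frobenius norm, and $\|\cdot\|_k$ for the Schatten $k$-norm. The symbol $\preceq$ denotes the semidefinite order, and $C,C_0,C_1,\dots$ are absolute constants.

## 2. Lower bounds

Let $d>m\ge2$. We treat both kinds of algorithms at once by setting

$$s=s'=\lfloor\sqrt{m-1}\rfloor\quad\text{(general case)},\qquad s=m-1,\ \ s'=1\quad\text{(one-sided case)}.$$

In both cases $ss'\le m-1$. Let $U$ and $V$ consist of the first $s$ and the first $s'$ columns of the identity matrix of order $ds$. Let $G\in\mathbb C^{ds\times ds}$ have independent standard complex Gaussian entries. For $t\ge1$ define

$$A_t\equiv\begin{bmatrix}0&tV^*&0\\0&G&tU\\0&0&0\end{bmatrix},$$

which has order $ds+s+s'$. If we write $r\in\mathcal P_d$ as $r=r_0+r_1z+z^2g$ with $g\in\mathcal P_{d-2}$, then

$$r(A_t)=\begin{bmatrix}r_0I&tV^*(r_1I+Gg(G))&t^2\,V^*g(G)U\\0&r(G)&t(r_1I+Gg(G))U\\0&0&r_0I\end{bmatrix}. \tag{2.1}$$

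For large $t$ a good polynomial must nearly annihilate the upper right block. It must therefore encode a linear relation between the matrices $X_j\equiv V^*G^jU$. We will show that such a relation is expensive to find.

Call $G$ *generic* if $X_0,\dots,X_{ss'-1}$ form a basis of $\mathbb C^{s'\times s}$ and both $[U,GU,\dots,G^{d-1}U]$ and $[U,G^*U,\dots,(G^*)^{d-1}U]$ are nonsingular.

The matrix $G$ is generic almost surely. To see this, consider a block companion matrix with identity blocks on the subdiagonal and first block row $[B_1,\dots,B_d]$. Its first Krylov matrix is unit upper triangular. The blocks $T_j=U^*G^jU$ satisfy $T_0=I$ and $T_j=B_1T_{j-1}+\dots+B_jT_0$, so $T_1,\dots,T_d$ can be prescribed freely. Hence the determinants in the first two conditions are nonzero polynomials in $G$. The third condition follows because $G^*$ has the same distribution as $G$.

A pair of subspaces $\mathcal S_R,\mathcal S_L\subseteq\mathbb C^{ds}$ is called *$\nu$-admissible* if $\dim\mathcal S_R+\dim\mathcal S_L\le\nu$ and, in the one-sided case, $\mathcal S_L=\{0\}$. Let $Q_R,Q_L$ be the orthogonal projectors onto the orthogonal complements of these subspaces, and put

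$$\varphi_g(Y)\equiv V^*g(G+Q_LYQ_R)U .$$

**LEMMA 2.1.** *Let $G$ be generic, let $\mathcal S_R,\mathcal S_L$ be $\nu$-admissible with $\nu<ds$, and let $g$ have degree $e>\nu/s$. Then $\varphi_g$ has degree at least $e-\nu/s$ as a polynomial in the entries of $Y$.*

*Proof.* Let $i_R$ be the least $i\ge0$ with $Q_RG^iU\ne0$, and let $i_L$ be the least $i\ge 0$ with $V^*G^iQ_L\ne0$. Since $G$ is generic and $\nu<ds$, these numbers exist and satisfy $si_R\le\dim\mathcal S_R$ and $si_L\le\dim\mathcal S_L$. (In the one-sided case $i_L=0$.) Thus $j\equiv e-i_R-i_L\ge e-\nu/s>0$.

Expand $\varphi_g$ into words in $G$ and $Q_LYQ_R$. A word containing $Y$ vanishes unless it begins with at least $i_L$ factors $G$ and ends with at least $i_R$ factors $G$. The part of degree $j$ is therefore the leading coefficient of $g$ times $V^*G^{i_L}(Q_LYQ_R)^jG^{i_R}U$. For $Y=xy^T$ this matrix equals

$$(V^*G^{i_L}Q_Lx)\,(y^TQ_RQ_Lx)^{j-1}\,(y^TQ_RG^{i_R}U).$$

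We have $Q_RQ_L\ne0$ because $\nu<ds$. Hence none of the three factors vanishes identically in $x$ and $y$, and neither does their product. ∎

The next lemma converts this into a probability bound that is uniform over all algorithms. Conditioning a Gaussian matrix on the products already computed is a standard device; see, e.g., [4].

**LEMMA 2.2.** *For each $\eta>0$ there is a $\theta>0$ such that the following holds for every algorithm that uses at most $\nu$ products with $G$ or $G^*$ (only with $G$ in the one-sided case) and returns some $g\in\mathcal P_{d-2}$.*

(1) *If $\nu<s^2s'$, then $\|V^*g(G)U\|\ge\theta|g|$ with probability at least $1-\eta$.*

(2) *If $\nu<s(d-m)$, and the coefficients of $z^{m-1},\dots,z^{d-2}$ in $g$ are prescribed with the last one nonzero, then $\|V^*g(G)U\|\ge\theta$ with probability at least $1-\eta$.*

*The number $\theta$ may depend on $m$, $d$ and the prescribed coefficients, but not on the algorithm.*

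*Proof.* In case (1) we may assume that $|g|=1$. Let $Z$ be an independent copy of $G$, and define

$$\omega(G,\mathcal S_R,\mathcal S_L,g)\equiv\big(\mathbb E_Z\|\varphi_g(Z-G)\|_F^2\big)^{1/2}.$$

For fixed $G$ this is a norm of the polynomial $\varphi_g$. Let $\omega(G)$ be its infimum over all $\nu$-admissible pairs and all allowed $g$. As an infimum of continuous functions of $G$, it is measurable. We claim that $\omega(G)>0$ for generic $G$. Note that $\nu<ds$ in both cases, and that the admissible pairs form a compact set.

In case (1), if $\deg g<ss'$, then $\varphi_g(0)\ne0$ by the independence of the $X_j$. Otherwise $\deg g\ge ss'>\nu/s$, and $\varphi_g\ne0$ by Lemma 2.1. The claim follows by compactness.

In case (2), Lemma 2.1 shows that $\varphi_g$ has degree greater than $m-2$. The terms of $\varphi_g$ of degree greater than $m-2$ do not depend on the free coefficients of $g$. By compactness, the norm of their sum is bounded below uniformly over the admissible pairs. The claim follows, since all norms on a finite-dimensional space are equivalent.

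Now fix the random choices of the algorithm. Let $\mathcal S_R$ and $\mathcal S_L$ be spanned by the vectors that it multiplies by $G$ and by $G^*$, respectively. Each answer reveals the orthogonal projection of the Gaussian vector $G$ onto a subspace determined by the earlier answers. By induction, the answers determine $G-Q_LGQ_R$, and conditionally on them $Q_LGQ_R$ is distributed as $Q_LZQ_R$. Consequently $\|V^*g(G)U\|_F^2$ is conditionally distributed as a nonnegative polynomial of degree at most $2d$ in real Gaussian variables, with mean $\omega(G,\mathcal S_R,\mathcal S_L,g)^2\ge\omega(G)^2$.

By the Carbery–Wright inequality [5, Theorem 8], such a polynomial is less than $\xi$ times its mean with probability at most $Cd\,\xi^{1/(2d)}$. Choose $\xi>0$ so that this is at most $\eta/2$, and choose $\omega_0>0$ with $\Pr(\omega(G)<\omega_0)\le\eta/2$. Then $\theta=\omega_0\sqrt{\xi/s}$ has the required property. ∎

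**THEOREM 2.3.** *Let $b$ be any polynomial of degree $d>m\ge2$, and let $K\ge1$ and $\eta>0$. There is a random matrix $A$ of order $ds+s+s'$ with the following property. Every algorithm (one-sided in the one-sided case) that uses fewer than*

$$s\cdot\max\{ss',\,d-m\} \tag{2.2}$$

*products finds a $p\in\mathcal P_m$ whose error is within a factor $K$ of the value of (1.1) with probability at most $\eta$. The number (2.2) is at least $d\sqrt m/10$ in the general case, and at least $dm/6$ in the one-sided case.*

*Proof.* Take $A=A_t$, and write $b-p=r_0+r_1z+z^2g$. The coefficients of $1,\dots,z^{m-2}$ in $g$ are free, and the others are prescribed by $b$. Since $ss'\le m-1$, for generic $G$ there is a $p$, independent of $t$, with $V^*g(G)U=0$. By (2.1), the value of (1.1) is at most $c(G)t$ for some finite $c(G)$. Choose $c_0$ with $\Pr(c(G)>c_0)\le\eta/2$.

A product with $A_t$ or $A_t^*$ can be simulated by one product with $G$ or $G^*$. Moreover, $|g|$ is at least the modulus of the leading coefficient of $b$. One of the two parts of Lemma 2.2 therefore gives a $\theta'>0$, independent of $t$ and of the algorithm, such that the output satisfies $\|b(A_t)-p(A_t)\|\ge\theta't^2$ with probability at least $1-\eta/2$. Any $t>\max\{1,Kc_0/\theta'\}$ proves the first assertion.

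In the general case $s\ge\sqrt m/2$ and $\max\{m/4,d-m\}\ge d/5$. In the one-sided case $s\ge m/2$ and $\max\{m/2,d-m\}\ge d/3$. ∎

For $d=m+1$ the order of $A$ and the number (2.2) are asymptotically equal, so almost the whole matrix has to be read. For the ideal GMRES problem, fewer products do not even allow a noticeable improvement on $p=0$.

**THEOREM 2.4.** *Let $m\ge2$, $d=m+1$ and $0<\eta<1/2$. There is a random matrix $A$ of order $ds+s+s'$ such that, for every algorithm (one-sided in the one-sided case) that uses fewer than $s^2s'$ products, the following holds with probability at least $1-\eta$: the value of (1.2) is at most $\eta$, but the output $p\in\mathcal P_m$ satisfies $\|I-Ap(A)\|\ge1-\eta$.*

*Proof.* Take $A=I+\tau A_t$ with $\tau=t^{-3/(2d)}$. The matrices $I-Ap(A)$ with $p\in\mathcal P_m$ are exactly the matrices $r(A_t)$ with $r\in\mathcal P_d$ and $r(-1/\tau)=1$.

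For generic $G$ there is a monic $r_*$ of degree $d$, independent of $t$, for which the upper right block in (2.1) vanishes. The polynomial $r_*/r_*(-1/\tau)$ shows that the value of (1.2) is $O(t\tau^d)=O(t^{-1/2})$. For large $t$ the value is thus at most $\eta$ with probability at least $1-\eta/2$.

Let $r=r_0+r_1z+z^2g$ correspond to the output. By Lemma 2.2(1), there are $\theta,c_0>0$, independent of $t$ and of the algorithm, such that $\|V^*g(G)U\|\ge\theta|g|$ and $\|G\|\le c_0$ with probability at least $1-\eta/2$. Suppose that these inequalities hold and that $\|r(A_t)\|\le1$. The last block column of (2.1) gives $|g|=O(t^{-2})$ and then $|r_1|=O(t^{-1})$. Since $r(-1/\tau)=1$ and $d\ge3$,

$$|1-r_0|=O(t^{-1}\tau^{-1}+t^{-2}\tau^{-d})=O(t^{-1/2}).$$

Hence $\|r(A_t)\|\ge|r_0|\ge1-\eta$ for large $t$. ∎

**REMARK 2.5.** *Nonnormality is essential in these theorems.* Let $A$ be normal, and let $v$ be a normalized complex Gaussian vector. With probability at least $0.9$, all components of $v$ in a fixed orthonormal eigenbasis have modulus at least $1/(20n)$. Then, for all polynomials $r$ and all $j\ge1$,

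$$(20n)^{-1/j}\|r(A)\|\le|r(A)^jv|^{1/j}\le\|r(A)\|.$$

For $r\in\mathcal P_d$ the middle term can be evaluated from $v,Av,\dots,A^{jd}v$. Minimizing it with $j=\lceil\ln(20n)/\ln(1+\epsilon)\rceil$ solves (1.1), or (1.2) with $d=m+1$, within a factor $1+\epsilon$. For $0<\epsilon\le1$ this takes $O(d\epsilon^{-1}\log2n)$ products, none of them with $A^*$.

## 3. A good basis for a subspace of matrices

For the upper bound we consider the general spectral approximation problem

$$\min_{\alpha_1,\dots,\alpha_\ell\in\mathbb C}\Big\|B-\sum_{j=1}^\ell\alpha_jA_j\Big\|, \tag{3.1}$$

where all of $B,A_1,\dots,A_\ell\in\mathbb C^{n\times n}$ are unknown. An *evaluation* returns, for one chosen $x$, either $Bx,A_1x,\dots,A_\ell x$ or $B^*x,A_1^*x,\dots,A_\ell^*x$. For (1.1) an evaluation costs $d$ products.

We first pass to real symmetric matrices. The real linear map

$$X\mapsto\widetilde X\equiv\begin{bmatrix}0&X_{\mathbb R}\\X_{\mathbb R}^T&0\end{bmatrix},\qquad X_{\mathbb R}\equiv\begin{bmatrix}\operatorname{Re}X&-\operatorname{Im}X\\\operatorname{Im}X&\operatorname{Re}X\end{bmatrix},$$

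preserves the 2-norm. Let $M_1,\dots,M_q$ be the images of $B$, the $A_j$ and the $\mathrm iA_j$. Thus $q=2\ell+1$, and the $M_j$ have order $N=4n$. Problem (3.1) asks us to minimize the norm of $M(c)\equiv\sum_jc_jM_j$ over a known affine subspace of $\mathbb R^q$. A *query* returns $M_1x,\dots,M_qx$ for one $x\in\mathbb R^N$ and costs two evaluations.

Fix $0<\epsilon\le1$, and let $k$ be the least even integer with $k\ge8\epsilon^{-1}\ln N$. Then

$$k\ge12,\qquad N^{1/k}\le e^{\epsilon/8}\le2,\qquad1+\ln N\le k .$$

The given matrices may be arbitrarily ill conditioned, as the powers of $A$ often are. The aim of this section is to find a good basis of their span with about $\sqrt q$ queries. It plays the role that ellipsoidal rounding plays for scalar problems in [19].

For a real matrix $\sigma\succeq0$ define the Gram matrix $H_\sigma\equiv[\operatorname{tr}(\sigma M_iM_j)]_{i,j}$. It satisfies

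$$c^TH_\sigma c=\operatorname{tr}(\sigma M(c)^2)\le\operatorname{tr}(\sigma)\,\|M(c)\|^2 . \tag{3.2}$$

If $\sigma$ is known and has rank $r$, then $H_\sigma$ can be computed with $r$ queries.

The first lemma replaces an arbitrary weight by one of rank $O(\sqrt q)$. Its proof is a quantitative form of an observation that goes back to Flanders [8]: in a linear space of matrices, every element maps the kernel of an element of maximal rank into the range of that element.

**LEMMA 3.1.** *Let $W\ne0$ be real symmetric and $\rho=W^2$. With $O(\sqrt q)$ products with $W$ and $O(\sqrt q)$ queries one can compute $H_\sigma$ for a random real $\sigma\succeq0$ with $\operatorname{tr}\sigma=1$ such that, with probability at least $0.7$,*

$$\sup_{\delta>0}\operatorname{tr}\big(H_\rho(\delta I+H_\sigma)^{-1}\big)\le C_1q\operatorname{tr}\rho .$$

*Proof.* The construction is invariant under scaling of $W$, so we assume that $\operatorname{tr}\rho=1$. Let $r=40\lceil\sqrt q\rceil$. Draw independent standard complex Gaussian vectors $\xi_1,\dots,\xi_r\in\mathbb C^N$, and put $x_i=W\xi_i$. Let $K\in\mathbb C^{rN\times q}$ have the block rows $r^{-1/2}[M_1x_i,\dots,M_qx_i]$, and let $P$ be the orthogonal projector onto its range.

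Let $\Pi$ be the average of the $r$ diagonal $N\times N$ blocks of $P$. Then $0\preceq\Pi\preceq I$ and $\operatorname{tr}\Pi\le q/r$, so at most $2q/r$ eigenvalues of $\Pi$ exceed $1/2$. Let $Q$ be the real orthogonal projector onto the span of the real and imaginary parts of the corresponding eigenvectors. Then

$$\operatorname{rank}Q\le4q/r,\qquad I\preceq2(I-\Pi)+Q. \tag{3.3}$$

With a constant $C_0$ to be chosen, define

$$\sigma_0=\frac1r\sum_{i=1}^r(x_ix_i^*+\bar x_ix_i^T),\qquad\sigma_1=\sigma_0+\frac{C_0\operatorname{tr}\sigma_0}{r}\,Q,\qquad\sigma=\frac{\sigma_1}{\operatorname{tr}\sigma_1}.$$

Computing $K$ and $H_\sigma$ takes at most $2r+4q/r$ queries. We now identify three events, each of probability at least $0.9$.

First, fix $\delta>0$ and put $R=(\delta I+K^*K)^{-1}$. Write $K=\sum_a\zeta_aK_a$, where the $\zeta_a$ are the $rN$ entries of the $\xi_i$ and the $K_a$ are constant matrices. Gaussian integration by parts, $\mathbb E[\zeta_ah]=\mathbb E[\partial h/\partial\bar\zeta_a]$, gives

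$$q\ge\mathbb E\operatorname{tr}(RK^*K)=\sum_a\mathbb E\big[\zeta_a\operatorname{tr}(RK^*K_a)\big]=\sum_a\mathbb E\operatorname{tr}\big(RK_a^*(I-KRK^*)K_a\big).$$

Since $KRK^*\preceq P$, we obtain $\mathbb E\operatorname{tr}(\Gamma R)\le q$ for $\Gamma\equiv\sum_aK_a^*(I-P)K_a$. Each $K_a$ has only one nonzero block row, and hence

$$c^*\Gamma c=\|(I-\Pi)^{1/2}M(c)W\|_F^2,\qquad c\in\mathbb C^q .$$

Moreover, $K^*K\preceq H_{\sigma_0}\preceq H_{\sigma_1}$. By monotone convergence as $\delta\downarrow0$ and Markov's inequality, with probability at least $0.9$,

$$\sup_{\delta>0}\operatorname{tr}\big(\Gamma(\delta I+H_{\sigma_1})^{-1}\big)\le10q. \tag{3.4}$$

Second, $\sigma_0/2$ is the sample covariance of $2r$ independent real Gaussian vectors with covariance $\rho$. For $j$ centered Gaussian samples with covariance $\Sigma$, the sample covariance satisfies [14]

$$\mathbb E\|\widehat\Sigma-\Sigma\|\le C\big(\sqrt{\|\Sigma\|\operatorname{tr}\Sigma/j}+\operatorname{tr}\Sigma/j\big).$$

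Apply this after multiplying the vectors by $(\rho+\mu I)^{-1/2}$, where $\mu=C_0/r$. Then $\|\Sigma\|\le1$ and $\operatorname{tr}\Sigma\le r/C_0$. If $C_0$ is large enough, $\|\widehat\Sigma-\Sigma\|\le1/2$ with probability at least $0.9$, and this implies $\rho\preceq\sigma_0+\mu I$.

Third, $\operatorname{tr}\sigma_0$ has mean $2$ and variance at most $4/r$. It lies in $[1,3]$ with probability at least $0.9$.

Suppose that all three events occur. Since $M(c)^T=M(c)$, we have $\|QM(c)\|_F=\|M(c)Q\|_F$, and so

$$\|QM(c)W\|_F^2\le c^*H_{\sigma_0}c+\mu\|M(c)Q\|_F^2\le c^*H_{\sigma_1}c .$$

Together with (3.3) this gives $H_\rho\preceq2\Gamma+H_{\sigma_1}$. By (3.4), $\operatorname{tr}(H_\rho(\delta I+H_{\sigma_1})^{-1})\le21q$ for all $\delta>0$. Finally, $\operatorname{tr}\sigma_1\le3(1+4C_0q/r^2)\le3(1+C_0)$. ∎

Lemma 3.1 controls a weighted trace. To control a 2-norm we iterate it, using three known inequalities for an integer $v\ge2$.

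- (a) If $X$ is a sum of fixed symmetric matrices with independent standard Gaussian coefficients, then $(\mathbb E\operatorname{tr}X^{2v})^{1/v}\le(2v-1)\|\mathbb EX^2\|_v$. This is the noncommutative Khintchine inequality; see [22].
- (b) Independent centered random matrices satisfy $\mathbb E\|\sum_iY_i\|_v^2\le4(v-1)\sum_i\mathbb E\|Y_i\|_v^2$. This follows by symmetrization from the uniform smoothness inequality in [2].
- (c) For $E,Y\succeq0$, $\operatorname{tr}(Y^{1/2}EY^{1/2})^v\le\operatorname{tr}(E^vY^v)$. This is the Lieb–Thirring inequality; see [3, Chapter IX].

A similar argument with decreasing Schatten norms is used in robust statistics [12].

**LEMMA 3.2.** *With $O(\sqrt q\,k^{11})$ queries and with probability at least $0.95$, one can find all linear relations between the $M_j$, and explicit linear combinations $M_j'$ of them that form a basis of their span, such that*

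$$|c|\le\Big\|\sum_jc_jM_j'\Big\|\ \text{ for all real }c,\qquad\sum_j(M_j')^2\preceq\Lambda I. \tag{3.5}$$

*Here $\Lambda=O(k^3q)$ is a known number.*

*Proof.* By a *sketch for $W$* we mean the sum of $k$ independent outputs of Lemma 3.1. It satisfies the bound of that lemma with probability at least $1-0.3^k$.

Let $H_0$ be a sketch for $I$. If the bound holds, then $\ker H_0=\{c:M(c)=0\}$. This gives the linear relations. After restricting to the orthogonal complement of the kernel, we may assume that $H_0\succ0$. For $H\succ0$ put

$$S(H)\equiv\sum_{i,j}(H^{-1})_{ij}M_iM_j=\mathbb E\,M(g)^2,\qquad g\sim\mathcal N(0,H^{-1}).$$

The map $S$ reverses the semidefinite order, and $\operatorname{tr}(\rho S(H))=\operatorname{tr}(H_\rho H^{-1})$.

Let $v=k+1$, $C_2=2e^3C_1$, $J=1600v^7$ and $a_i=C_2qN^{(k/v)^i}$. For $i=0,\dots,k^2-1$, draw independent $g_1,\dots,g_J\sim\mathcal N(0,H_i^{-1})$ and set

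$$\widehat S=\frac1J\sum_{j=1}^JM(g_j)^2,\qquad Y=\widehat S+\frac{a_i}kI,\qquad H_{i+1}=H_i+\text{(a sketch for }Y^{k/2}).$$

A product with $Y^{k/2}$ takes $kJ$ queries, which gives the stated total.

We show by induction that $S_i\equiv S(H_i)$ satisfies $\|S_i\|_v\le a_i$. For $i=0$ we have $\operatorname{tr}S_0\le C_1qN$. Suppose that the bound holds for $i$. By (a) and (b), $\mathbb E\|\widehat S-S_i\|_v^2\le16v^3a_i^2/J$. Hence $\|\widehat S-S_i\|_v\le a_i/k$, except with probability at most $1/(100k^2)$. In that event

$$S_{i+1}\preceq S_i\preceq Y,\qquad\|Y\|_v\le(1+3/k)a_i,\qquad\operatorname{tr}Y^k\le N^{1/v}\|Y\|_v^k\le2e^3a_i^k .$$

Write $S_{i+1}=Y^{1/2}EY^{1/2}$ with $0\preceq E\preceq I$. If the new sketch satisfies its bound, then (c) gives

$$\operatorname{tr}S_{i+1}^v\le\operatorname{tr}(EY^v)=\operatorname{tr}(S_{i+1}Y^k)\le C_1q\operatorname{tr}Y^k\le C_2qa_i^k=a_{i+1}^v .$$

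This completes the induction. The total failure probability is at most $(k^2+1)0.3^k+0.01\le0.05$.

Since $(k/v)^{k^2}\le2^{-k}\le1/k$, we have $a_{k^2}\le2C_2q$. The matrix $H=H_{k^2}/(k(k^2+1))$ is an average of matrices $H_\sigma$ with $\operatorname{tr}\sigma=1$. By (3.2), the basis $M_j'=M(H^{-1/2}e_j)$ satisfies (3.5) with $\Lambda=2C_2k(k^2+1)q$. ∎

## 4. Upper bounds

From now on the $M_j$ denote the basis in (3.5). In particular, $|c|\le\|M(c)\|\le\sqrt\Lambda\,|c|$. We minimize the convex function

$$F(c)\equiv\tfrac12\|M(c)\|_k^2 .$$

Ignoring powers of $k$, an accelerated gradient method takes $\sqrt q$ steps, and an accurate gradient costs $\sqrt q$ queries. This would give only $q$ queries in total. To reach the exponent $1/2$ we estimate *differences* of gradients, most of them very roughly.

Let $E_j$ be symmetric matrices with $\sum_jE_j^2\preceq I$, and put $T(D)\equiv[\operatorname{tr}(DE_j)]_j$. Then $|T(D)|\le\|D\|_1$. We need two cases: $E_j=M_j/\sqrt\Lambda$, and the single matrix $E_1=I$. Let $\tau_r(D)$ be the Frobenius distance from $D$ to the matrices of rank at most $r$. The following lemma is a vector-valued form of the Hutch++ estimator [18].

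**LEMMA 4.1.** *Let $D$ be real symmetric, $r\ge2$ and $0<\beta\le1/2$. In both cases, $O(r\log\beta^{-1})$ queries and products with $D$ give an estimate of $T(D)$ whose error is at most $C\tau_r(D)/\sqrt r$ with probability at least $1-\beta$.*

*Proof.* If $2r+1>N$, compute $T(D)$ exactly. Otherwise let $P$ be the orthogonal projector onto the range of $D\Omega$, where $\Omega$ is an $N\times(2r+1)$ Gaussian matrix, and put $D'=(I-P)D$. Then $\mathbb E\|D'\|_F\le\sqrt2\,\tau_r(D)$ by [11, Theorem 10.5].

We compute $\operatorname{tr}(PDE_j)=\sum_i(Du_i)^TE_ju_i$ exactly, using an orthonormal basis $u_i$ of the range of $P$. For a standard Gaussian vector $w$, the number $(D(I-P)w)^TE_jw$ has mean $\operatorname{tr}(D'E_j)$ and variance at most $2\|D'E_j\|_F^2$. These variances add up to at most $2\|D'\|_F^2$. Averaging over $r$ vectors $w$ and applying Markov's inequality twice gives the error bound with probability at least $3/4$.

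Repeat this $O(\log\beta^{-1})$ times. With probability at least $1-\beta$, more than half of the estimates satisfy the bound. Return an estimate that is the center of a smallest ball containing more than half of the estimates, among balls centered at estimates. Its error is at most three times the bound. ∎

Define $\psi(x)\equiv x|x|^{k/2-1}$, so that $\|\psi(X)\|_F^2=\operatorname{tr}X^k$ for symmetric $X$. If $X$ and $Y$ have orthonormal eigenvectors $u_a$ and $v_b$ with eigenvalues $x_a$ and $y_b$, then every function $f$ satisfies

$$u_a^T\big(f(X)-f(Y)\big)v_b=\big(f(x_a)-f(y_b)\big)\,u_a^Tv_b . \tag{4.1}$$

**LEMMA 4.2.** *Let $X,Y$ be real symmetric with $\|X\|_k,\|Y\|_k\le1$, let $h=\|\psi(X)-\psi(Y)\|_F$, and let $D=X^j-Y^j$ with $j\in\{k-1,k\}$. Then*

$$\tau_{2r}(D)\le\frac{4h}{\sqrt{r+1}}\quad(r\ge0),\qquad\|D\|_1\le12kh .$$

*Proof.* Differentiating $x^j$ with respect to $\psi(x)$ shows that, on $[-1,1]$,

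$$|x^j-y^j|\le2\max\{|x|,|y|\}^{k/2-1}|\psi(x)-\psi(y)|.$$

We may assume that $r<N$. In the matrix $[u_a^TDv_b]$, set to zero the $r$ rows with the largest $|x_a|$ and the $r$ columns with the largest $|y_b|$. This is a change of rank at most $2r$. Each remaining eigenvalue $x$ satisfies $x^k\le1/(r+1)$, and hence $|x|^{k/2-1}\le2/\sqrt{r+1}$. The first bound follows from (4.1). Taking $r=\lfloor i/4\rfloor$ shows that the $i$th singular value of $D$ is at most $12h/i$, and summation gives the second bound. ∎

For $c,c'\ne0$ we define

$$\Theta(c)\equiv\|M(c)\|_k\;\psi\!\left(\frac{M(c)}{\|M(c)\|_k}\right),\qquad\varrho(c,c')\equiv\frac{\|\Theta(c)-\Theta(c')\|_F}{\sqrt{2k}} .$$

The function $\varrho$ is symmetric and satisfies the triangle inequality.

**LEMMA 4.3.** *There is a known number $L=O(k^5\Lambda)$, $L\ge\Lambda$, such that for all $c,c'\ne0$,*

$$L^{-1}|\nabla F(c)-\nabla F(c')|^2\le\varrho(c,c')^2\le F(c)-F(c')-\nabla F(c')^T(c-c'). \tag{4.2}$$

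*Moreover, for $0<\eta\le1$ and $0<\beta\le1/2$, each of the following can be computed with $O(k\eta^{-1}\log\beta^{-1})$ queries and failure probability at most $\beta$:*

(1) *$\nabla F(c)$ with error at most $\eta\sqrt{LF(c)}$;*

(2) *$\nabla F(c)-\nabla F(c')$ with error at most $\eta\sqrt L\,\varrho(c,c')$.*

*Proof.* Let $s=\|M(c)\|_k$ and $s'=\|M(c')\|_k$, and put $X=M(c)/s$ and $Y=M(c')/s'$. The right-hand side of (4.2) equals $\frac12(s-s')^2+ss'(1-\operatorname{tr}(XY^{k-1}))$, while

$$2k\varrho^2=(s-s')^2+ss'\|\psi(X)-\psi(Y)\|_F^2 .$$

For real $x$ and $y$ we have

$$\tfrac1kx^k+(1-\tfrac1k)y^k-xy^{k-1}\ge\tfrac1{2k}(\psi(x)-\psi(y))^2 .$$

Indeed, for $xy\le0$ the left-hand side is at least $(x^k+y^k)/k$. For $xy>0$, use the arithmetic-geometric mean inequality $xy^{k-1}\le(1-\frac2k)y^k+\frac2k(xy)^{k/2}$. Summing over the eigenvalues with the weights $(u_a^Tv_b)^2$ proves the second inequality in (4.2).

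The remaining assertions, and the procedures below, are homogeneous under a common scaling of $c$ and $c'$. We may therefore assume in the analysis that $\max\{s,s'\}=1$. Let $T$ refer to $E_j=M_j/\sqrt\Lambda$, and put

$$a=(u,t)\equiv\big(T(M(c)^{k-1}),\ \operatorname{tr}M(c)^k\big),\qquad\chi(u,t)\equiv t^{2/k-1}u .$$

Define $a'=(u',t')$ in the same way. Then $\nabla F(c)=\sqrt\Lambda\,\chi(a)$, $|u|\le2s^{k-1}$ and $|\chi(a)|\le2s$. On the convex set $\mathcal K=\{|u|\le3,\ 1/3\le t\le2\}$, the first and second derivatives of $\chi$ are bounded by an absolute constant.

Let $h=\|\psi(M(c))-\psi(M(c'))\|_F$, so that $h\le2$. The map $Z\mapsto\|Z\|_F^{k/2-1}Z$ is $(k/2)$-Lipschitz on the unit ball and takes $\Theta(c)$ to $\psi(M(c))$. Together with Lemma 4.2 this gives

$$|\sqrt t-\sqrt{t'}|\le h\le k^{3/2}\varrho(c,c'),\qquad|a-a'|\le24kh . \tag{4.3}$$

If $\min\{t,t'\}\le0.6$, then $h\ge1/5$. Otherwise $a,a'\in\mathcal K$. In both cases $|\chi(a)-\chi(a')|\le Ckh$. This proves the first inequality in (4.2), provided that $L$ is a large enough constant multiple of $k^5\Lambda$.

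Now let $\zeta=\eta/100$. A product with a power of $M(c)$ of degree at most $k$ takes at most $k$ queries. Apply Lemma 4.1 with rank $O(1/\zeta)$, and Lemma 4.2 to the pairs $(X,0)$, $(Y,0)$ and $(M(c),M(c'))$. Within the stated cost and failure probability we obtain estimates $\hat a=(\hat u,\hat t)$, $\hat a'=(\hat u',\hat t')$ and $\hat w$ such that

$$|\hat u-u|\le\zeta s^{k-1},\qquad|\hat t-t|\le\zeta t,\qquad|\hat w-w|\le\zeta h,\quad\text{where }w=a-a',$$

with the corresponding bounds for $\hat a'$. Then $|\chi(\hat a)-\chi(a)|\le C\zeta s$, which proves (1).

For (2) we distinguish two cases. If $\hat t'/\hat t\notin[1/2,2]$, we estimate $\chi(a)-\chi(a')$ by $\chi(\hat a)-\chi(\hat a')$. Here $\min\{t,t'\}\le0.6$, so the error is at most $C\zeta\le5C\zeta h$.

Otherwise $t,t'\ge0.4$, and we use $\chi(\hat a)-\chi(\hat a-\hat w)$. The points $a$, $a-w$, $\hat a$, $\hat a-w$ and $\hat a-\hat w$ all lie in $\mathcal K$. The error is therefore at most

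$$C\big(|\hat w-w|+|\hat a-a|\,|w|\big)\le C'\zeta kh .$$

In both cases (4.3) gives (2). ∎

The cost in Lemma 4.3 grows like $1/\eta$, whereas plain sampling would give $1/\eta^2$. The next lemma shows that with this rate the inexactness of the gradients costs almost nothing. We apply the accelerated inexact proximal point method (see [16]) recursively. On each level, gradients are estimated relative to a reference point, as in variance reduction [13].

Let $F$ now be any differentiable convex function on a Euclidean space that satisfies (4.2) for some pseudometric $\varrho$. Suppose that an estimate as in Lemma 4.3(2) is always available at the *price* $1/\eta$. For $\lambda>0$, a *$\lambda$-problem* is a function

$$\Phi(x)=F(x)+\tfrac\lambda2|x|^2+\text{(an affine function)},$$

where the affine function need not be known. Put $e_\Phi(x)\equiv(\Phi(x)-\min\Phi)^{1/2}$.

Let $x_*$ minimize $\Phi$, and let $\widetilde\Phi(x)=\Phi(x)+a^Tx$. By strong convexity, for all $x$ and $u$,

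$$\widetilde\Phi(x)-\widetilde\Phi(u)\le e_\Phi(x)^2+|a||x-x_*|+|a||u-x_*|-\tfrac\lambda2|u-x_*|^2\le\Big(e_\Phi(x)+\frac{|a|}{\sqrt{2\lambda}}\Big)^2 .$$

By symmetry it follows that

$$|e_{\widetilde\Phi}(x)-e_\Phi(x)|\le|a|/\sqrt{2\lambda}. \tag{4.4}$$

**LEMMA 4.4.** *For each $\gamma>0$ there are constants $C_\gamma$ and $0<\delta\le1/64$ and a procedure with the following property. Given $\lambda$, a point $y$, and the exact gradient $\nabla\Phi(y)$ of a $\lambda$-problem $\Phi$, it returns a point $x$ with $e_\Phi(x)\le\delta e_\Phi(y)$. Its total price is at most $C_\gamma\kappa^{1/2+\gamma}$, where $\kappa=L/\lambda$.*

*Proof.* Choose an integer $R\ge2$ so large that $J\equiv\lceil4R\ln(96R)\rceil\le\frac12R^{1+2\gamma}$. Put $\alpha=1/R$ and $\delta=\alpha/32$. By (4.2) and convexity, $\nabla F$ is $L$-Lipschitz.

If $\kappa\le\delta^2/2$, return $x=y-\nabla\Phi(y)/\lambda$, at no price. This point minimizes the quadratic lower bound $\Phi(y)+\nabla\Phi(y)^T(x-y)+\frac\lambda2|x-y|^2$ for $\Phi$. Since $|\nabla\Phi(y)|^2\le2(L+\lambda)e_\Phi(y)^2$,

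$$e_\Phi(x)^2\le\tfrac L2|x-y|^2\le\kappa(1+\kappa)e_\Phi(y)^2\le\delta^2e_\Phi(y)^2 .$$

Now let $\kappa>\delta^2/2$, and assume that the lemma holds for $R^2\lambda$-problems. Put $\eta=\delta/(32\sqrt\kappa)\le1$ and $x_0=z_0=y$. For $i=0,\dots,J-1$ do the following.

1. Let $w_i=(x_i+\alpha z_i)/(1+\alpha)$ and $\Psi(x)=\Phi(x)+\frac12(R^2-1)\lambda|x-w_i|^2$. This is an $R^2\lambda$-problem.
2. Estimate $\nabla F(x_i)-\nabla F(y)$ with parameter $\eta$, and denote the error vector by $a_i$. From this estimate and $\nabla\Phi(y)$ we obtain the *exact* gradient at $x_i$ of the $R^2\lambda$-problem $\widetilde\Psi(x)=\Psi(x)+a_i^Tx$.
3. Apply the procedure to $\widetilde\Psi$ at $x_i$. Call the result $x_{i+1}$, and put $z_{i+1}=x_i+R(x_{i+1}-x_i)$.

The output is $x_J$. Let $x_*$ minimize $\Phi$, and put

$$E=e_\Phi(y),\qquad P_i^2=e_\Phi(x_i)^2+\tfrac\lambda2|z_i-x_*|^2,\qquad e=e_\Psi(x_{i+1}).$$

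Write the minimizer of $\Psi$ as $(1-\alpha)x_i+\alpha\bar z$, and let $u=(1-\alpha)x_i+\alpha x_*$. Strong convexity of $\Psi$ gives

$$\Psi(u)\ge\Phi(x_{i+1})-e^2+\tfrac\lambda2|\bar z-x_*|^2,\qquad\tfrac\lambda2|z_{i+1}-\bar z|^2\le e^2 .$$

On the other hand, $u-w_i=\alpha\big(x_*-\frac{z_i+\alpha x_i}{1+\alpha}\big)$, so that

$$\tfrac12(R^2-1)\lambda|u-w_i|^2\le\tfrac\lambda2(1-\alpha)\big(|z_i-x_*|^2+\alpha|x_i-x_*|^2\big).$$

Strong convexity of $\Phi$ gives

$$\Phi(u)\le\Phi(x_*)+(1-\alpha)e_\Phi(x_i)^2-\tfrac\lambda2\alpha(1-\alpha)|x_i-x_*|^2 .$$

Adding the last two inequalities yields $\Psi(u)\le\Phi(x_*)+(1-\alpha)P_i^2$. By the triangle inequality,

$$P_{i+1}\le\big((1-\alpha)P_i^2+e^2\big)^{1/2}+e\le(1-\alpha/2)P_i+2e . \tag{4.5}$$

It remains to bound $e$. We have $e_\Psi(x_i)^2\le e_\Phi(x_i)^2+\frac\lambda2|x_i-z_i|^2\le3P_i^2$. By (4.2), $\varrho(x,x_*)\le e_\Phi(x)$ for every $x$, and hence $\varrho(x_i,y)\le P_i+E$. Therefore

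$$\zeta\equiv\frac{|a_i|}{\sqrt{2R^2\lambda}}\le\frac{\alpha\delta}{32}(P_i+E).$$

Using (4.4) twice and the induction hypothesis, we get $e\le\delta(\sqrt3P_i+\zeta)+\zeta\le2\delta P_i+2\zeta$. Substituting this into (4.5) gives

$$P_{i+1}\le(1-\alpha/4)P_i+\alpha\delta E/8 .$$

Since $P_0\le\sqrt2E$, we conclude that $e_\Phi(x_J)\le P_J\le(\sqrt2\exp(-\alpha J/4)+\delta/2)E\le\delta E$.

The total price is at most

$$J\big(C_\gamma(\kappa/R^2)^{1/2+\gamma}+32\sqrt\kappa/\delta\big)\le\tfrac12C_\gamma\kappa^{1/2+\gamma}+32J\sqrt\kappa/\delta .$$

This is at most $C_\gamma\kappa^{1/2+\gamma}$ if we take $C_\gamma=64J\delta^{-1}(2/\delta^2)^\gamma$. ∎

We can now prove the general upper bound.

**THEOREM 4.5.** *For each $0<\gamma\le1/2$ there are a constant $C_\gamma'$ and a randomized algorithm with the following property. For all $\ell\ge1$, all $B,A_1,\dots,A_\ell\in\mathbb C^{n\times n}$ and all $0<\epsilon\le1$, it uses at most*

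$$C_\gamma'\,\ell^{1/2+\gamma}\,(\epsilon^{-1}\ln2n)^{11}$$

*evaluations. With probability at least $0.9$ it returns coefficients whose error is at most $1+\epsilon$ times the value of (3.1).*

*Proof.* Apply Lemma 3.2, and suppose that it succeeds. In the new basis, the residual matrices of (3.1) correspond to a known affine subspace $\mathcal C$, and each $c\in\mathcal C$ can be converted back into coefficients $\alpha_j$. If $0\in\mathcal C$, we have an exact solution. Otherwise we regard $\mathcal C$ as a Euclidean space whose origin is its point $c_0$ of least norm. Lemma 4.3 remains valid when gradients are projected onto the directions of $\mathcal C$.

Let $\lambda=\epsilon/2$ and $\kappa=L/\lambda=O(qk^9)$. On $\mathcal C$ consider the $\lambda$-problem $\Phi(c)=F(c)+\frac\lambda2|c|^2$, with minimum $\Phi_*$. By (3.5),

$$F\le\Phi\le(1+\lambda)F,\qquad\Phi(c_0)\le4\Lambda|c_0|^2\le8\Lambda\Phi_* .$$

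Starting at $c=c_0$, repeat the following step. Estimate $\nabla\Phi(c)$ by Lemma 4.3(1) with $\eta=\epsilon/(100\sqrt\kappa)$. The estimate is the exact gradient at $c$ of a linear perturbation of $\Phi$. Apply Lemma 4.4, with $\gamma/2$ in place of $\gamma$, to this perturbation. By (4.4), the new point $c^+$ satisfies

$$e_\Phi(c^+)\le\delta e_\Phi(c)+\tfrac\epsilon{50}\sqrt{\Phi(c)}\le\tfrac12e_\Phi(c)+\tfrac\epsilon{50}\sqrt{\Phi_*}.$$

After $O(\log\kappa)$ steps we have $e_\Phi(c)\le\frac\epsilon{10}\sqrt{\Phi_*}$. Then

$$\|M(c)\|\le\sqrt{2\Phi(c)}\le\Big(1+\frac{\epsilon^2}{100}\Big)^{1/2}\Big(1+\frac\epsilon2\Big)^{1/2}N^{1/k}\min_{\mathcal C}\|M\|\le(1+\epsilon)\min_{\mathcal C}\|M\|.$$

The sum of $1/\eta$ over all estimates is bounded in advance by a number $Z=O_\gamma(\kappa^{1/2+\gamma/2}\log\kappa)$. In particular there are at most $Z$ estimates. Compute each with fresh randomness and $\beta=1/(20Z)$. Then all of them are correct with probability at least $0.95$. They take

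$$O(kZ\log Z)=O_\gamma(k\kappa^{1/2+\gamma})=O_\gamma(q^{1/2+\gamma}k^{10})$$

queries. Adding the cost and the failure probability of Lemma 3.2 completes the proof. (If a failure makes some step undefined, the algorithm stops.) ∎

**COROLLARY 4.6.** *Let $0<\gamma\le1/2$, $0<\epsilon\le1$, and let $A\in\mathbb C^{n\times n}$ be arbitrary. With probability at least $0.9$, problem (1.1) can be solved within a factor $1+\epsilon$ with at most*

$$C_\gamma'\,d\,(m+1)^{1/2+\gamma}(\epsilon^{-1}\ln2n)^{11}$$

*products with $A$ and $A^*$. The same holds for (1.2) with $d=m+1$.*

*Proof.* Both problems have the form (3.1) with $\ell=m+1$. An evaluation is obtained from $x,Ax,\dots,A^dx$, or from the corresponding vectors for $A^*$. ∎

For $d=m+1$ the matrices of Section 2 have $\ln n=O(\ln m)$. Hence the exponent $1/2$ cannot be lowered in Corollary 4.6, and therefore not in Theorem 4.5 either.

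## 5. Normality and the role of the adjoint

We end with an informal summary. At fixed accuracy, and ignoring powers of $\log n$, we have the following bounds on the number of products needed for a near-best ideal Arnoldi or ideal GMRES polynomial.

| Matrices | Products allowed | Worst-case number of products |
|---|---|---|
| normal | $A$ | $O(m)$ |
| arbitrary | $A$ and $A^*$ | $m^{3/2+o(1)}$ (upper and lower bound) |
| arbitrary | $A$ | at least $(m-1)^2$ |

In particular, no postprocessing of $O(m)$ products from the Arnoldi method, GMRES or the nonsymmetric Lanczos method can produce a near-best polynomial for every matrix.

For a general function $f$, Theorem 4.5 applies to $\min_{p\in\mathcal P_m}\|f(A)-p(A)\|$ whenever products with $f(A)$ and $f(A)^*$ are available. About $\sqrt m$ of these suffice, in addition to about $m^{3/2}$ products with $A$ and $A^*$. When the value of (1.1) is positive, the uniqueness theorem of [15] and compactness show that the near-best polynomials converge to the best one as $\epsilon\to0$.

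These results have limits. They concern exact arithmetic, and the algorithm is designed to settle the exponent of $m$ rather than for practical use. We have not tried to optimize the exponent $11$, and we do not know whether the factor $m^\gamma$ can be removed. The parameter $t$ in Section 2 is obtained by compactness and may be very large. How the cost grows from $m$ to $m^{3/2}$ as $A$ moves away from normality remains open.

## REFERENCES

[1] N. Amsel, P. Avi, T. Chen, F. Duman Keles, C. Hegde, C. Musco, C. Musco, and D. Persson, *Query efficient structured matrix learning*, arXiv:2507.19290, 2025.

[2] K. Ball, E. A. Carlen, and E. H. Lieb, *Sharp uniform convexity and smoothness inequalities for trace norms*, Invent. Math., 115 (1994), pp. 463–482.

[3] R. Bhatia, *Matrix Analysis*, Springer, New York, 1997.

[4] M. Braverman, E. Hazan, M. Simchowitz, and B. Woodworth, *The gradient complexity of linear regression*, in Proc. 33rd Conference on Learning Theory, 2020.

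[5] A. Carbery and J. Wright, *Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$*, Math. Res. Lett., 8 (2001), pp. 233–248.

[6] M. Dereziński, E. N. Epperly, and R. A. Meyer, *The matrix-vector complexity of $Ax=b$*, arXiv:2602.04842, 2026.

[7] V. Faber, J. Liesen, and P. Tichý, *Matrix best approximation in the spectral norm*, arXiv:2506.09687, 2025.

[8] H. Flanders, *On spaces of linear transformations with bounded rank*, J. London Math. Soc., 37 (1962), pp. 10–16.

[9] A. Greenbaum and L. N. Trefethen, *GMRES/CR and Arnoldi/Lanczos as matrix approximation problems*, SIAM J. Sci. Comput., 15 (1994), pp. 359–368.

[10] D. Halikias, M. E. Hochstenbach, and A. Townsend, *Transpose-free linear algebra*, arXiv:2606.01335, 2026.

[11] N. Halko, P. G. Martinsson, and J. A. Tropp, *Finding structure with randomness: Probabilistic algorithms for constructing approximate matrix decompositions*, SIAM Rev., 53 (2011), pp. 217–288.

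[12] A. Jambulapati, J. Li, and K. Tian, *Robust sub-Gaussian principal component analysis and width-independent Schatten packing*, in Advances in Neural Information Processing Systems 33, 2020.

[13] R. Johnson and T. Zhang, *Accelerating stochastic gradient descent using predictive variance reduction*, in Advances in Neural Information Processing Systems 26, 2013.

[14] V. Koltchinskii and K. Lounici, *Concentration inequalities and moment bounds for sample covariance operators*, Bernoulli, 23 (2017), pp. 110–133.

[15] J. Liesen and P. Tichý, *On best approximations of polynomials in matrices in the matrix 2-norm*, SIAM J. Matrix Anal. Appl., 31 (2009), pp. 853–863.

[16] H. Lin, J. Mairal, and Z. Harchaoui, *Catalyst acceleration for first-order convex optimization: From theory to practice*, J. Mach. Learn. Res., 18 (2018), paper 212.

[17] J. A. Loe and R. B. Morgan, *Toward efficient polynomial preconditioning for GMRES*, arXiv:1911.07065, 2019.

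[18] R. A. Meyer, C. Musco, C. Musco, and D. P. Woodruff, *Hutch++: Optimal stochastic trace estimation*, in Proc. Symposium on Simplicity in Algorithms, SIAM, 2021, pp. 142–155.

[19] Yu. Nesterov, *Rounding of convex sets and efficient gradient methods for linear programming problems*, Optim. Methods Softw., 23 (2008), pp. 109–128.

[20] Yu. Nesterov and A. Rodomanov, *Gradient methods for stochastic optimization in relative scale*, arXiv:2301.08352, 2023.

[21] K.-C. Toh and L. N. Trefethen, *The Chebyshev polynomials of a matrix*, SIAM J. Matrix Anal. Appl., 20 (1998), pp. 400–419.

[22] J. A. Tropp, *Second-order matrix concentration inequalities*, Appl. Comput. Harmon. Anal., 44 (2018), pp. 700–736.
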